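# Counting Sinusoids in Noise: A Lower Bound for All Estimators and a Matching Penalty on Frequency Gaps

Claude

*Autonomous unpublished manuscript*

***Abstract*—The standard penalized likelihood estimators of the number of sinusoids in $n$ samples charge at least $\ln n$ per component. We determine when this charge can be lowered, for white Gaussian noise of known variance. To each signal of $K$ sinusoids we attach an explicit Gaussian orthant probability $p$, built from its partial sums and the logarithms of its frequency gaps. Let $d$ be the distance from the signal to the sums of fewer sinusoids. On average over a small relative perturbation of the gaps, no estimator with overestimation probability at most $\alpha$ counts correctly with probability above $p+2^K\alpha+O(d^{-1/3})$. A single estimator, which penalizes the logarithms of the gaps, attains $p-\alpha-O(d^{-1/3})$ once $d$ is large. The implied constants depend only on $K$ and the perturbation size, and no frequency separation is assumed. For fixed $K$ and $n\to\infty$, it follows that the detection threshold of Nadler and Kontorovich is optimal to leading order for fixed distinct frequencies, but loses a factor of at least $K$ in SNR for sinusoids in adjacent Fourier bins. In their two main simulation settings, the asymptotic losses are at least 3 dB and 8.6 dB.**

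***Index Terms*—sinusoids in noise, model order selection, lower bounds, closely spaced frequencies, maxima of random fields.**

## I. INTRODUCTION

ESTIMATING how many sinusoids are present in a noisy record is one of the oldest questions of time series analysis. The usual parametric answer is

$$\hat k=\arg\min_k\ -\ln\mathcal L(\hat{\boldsymbol\theta}_k,x)+kC_n, \tag{1}$$

where $\mathcal L(\hat{\boldsymbol\theta}_k,x)$ is the maximal likelihood of $k$ sinusoids. Nadler and Kontorovich [1] calibrated $C_n$ to the highest peak that noise produces anywhere in the band. For a false alarm rate $\alpha$, their extreme value theory (EVT) penalty is

$$C_n=\ln n+\tfrac12\ln\ln n+\tfrac12\ln\frac{\pi}{3\alpha^2}. \tag{2}$$

This leaves little room within the family (1). We ask how much can be gained by *any* estimator that controls overestimation.

The simulations in [1] suggest where to look. They place two or three sinusoids one Fourier bin apart. Criterion (1) charges each of them for a search of the whole band, although finding one nearly locates the others. We show that the true cost of a frequency configuration is, up to normalization, the sum of the logarithms of its gaps. Every subset of the sinusoids must pay for its contribution to this sum. One estimator attains the resulting bound without being told whether, or at which scales, the frequencies cluster.

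Section II sets up the problem and reviews earlier work. Section III gives the lower bound and the matching estimator, and Section IV compares them with (1). Section V discusses the scope of the results.

## II. COUNTING SINUSOIDS UNDER A FALSE ALARM CONSTRAINT

### A. Problem Formulation

We observe $x=\mu+\xi\in\mathbb R^n$, where $\xi\sim N(0,I)$ and

$$\mu(t)=\sum_{j=1}^K a_j\sin(\omega_jt+\phi_j),\qquad t=1,\dots,n,$$

with $a_j>0$ and $0<\omega_1<\dots<\omega_K<\pi$. We call such a sum a *model of order $K$*, and use the same letter for its vector of samples. An estimator $\tilde k$ has *level $\alpha\in(0,1)$* if $\Pr_\mu[\tilde k>K]\le\alpha$ for every $K\ge0$ and every model of order $K$.

Let $\mathcal M_k$ be the set of models of order at most $k$. For $K\ge1$ put

$$d(\mu)=\inf_{\nu\in\mathcal M_{K-1}}\|\mu-\nu\|.$$

By the Neyman–Pearson lemma, a level $\alpha$ estimator satisfies $\Pr_\mu[\tilde k\ge K]\le\Phi(d(\mu)+\Phi^{-1}(\alpha))$, where $\Phi$ is the standard normal distribution function. Reliable counting therefore requires $d(\mu)$ to be large. We study this regime, allowing $d(\mu)$ to grow arbitrarily slowly relative to $n$.

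### B. Previous and Related Work

Testing by the largest periodogram ordinate goes back to Fisher [2]. Penalties that depend only on the order and the record length are developed in [1], [3]–[6].

Closest in structure to our work is that of Baluev [7]. He argued that confirming $K$ periodicities requires $2^K-1$ tests, one per nonempty subset, and approximated their false alarm probabilities when each frequency is searched over a prescribed band. The same subsets appear in our bound. We identify the cost that each must pay, which can be much less than that of a full band search.

Juditsky and Nemirovski [8] detect oscillations with arbitrary frequencies at amplitude $O(\sqrt{\ln n/n})$, in the presence of nuisance oscillations of known frequencies. Cai, Eldar and Li [9] find the boundary for detecting many separated sinusoids against pure noise. For counting within a cluster, Liu and Zhang [10] give resolution limits under bounded noise, and Wen *et al.* [11] give guarantees under a low noise condition. We know of no earlier matching bounds on the probability of a correct count for general frequency configurations.

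Several ingredients are borrowed. Penalties satisfying a Kraft inequality are standard [12], and clustered supports are known to be cheaper to encode [13]. Penalties involving log spacings occur in change-point analysis [14], [15]. Our lower bound uses truncated likelihood ratios, as in [16]. One inequality per subset, and a Gaussian orthant probability at second order, are familiar from distributed source coding [17], [18].

## III. MAIN RESULTS

The *distance* between frequencies $\omega,\omega'$ will always mean $n|\omega-\omega'|$. For a finite set $\Omega\subset(0,\pi)$, let $P_\Omega$ project onto the span of the sines and cosines with these frequencies. For $S\subseteq[K]=\{1,\dots,K\}$, let $\mu_S$ be the sum of the components indexed by $S$, and $\Omega_S$ their frequencies. The letters $C,c$ without subscripts denote positive constants that may change between occurrences. They never depend on $n$, $\alpha$, or the amplitudes, phases and frequencies.

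The *gaps* of a $k$-point set $\Omega$ are the distances $u_0,\dots,u_k$ between consecutive points of $\Omega\cup\{0,\pi\}$. With $\psi(u)=\ln(1+u)+(\ln(1+u))^{1/3}$, define

$$H(\Omega)=\sum_{j=0}^k\ln(1+u_j)-\ln(1+n\pi),\qquad \Psi(\Omega)=\sum_{j=0}^k\psi(u_j)-\psi(n\pi).$$

Inserting a point at distance $u$ from $\Omega\cup\{0,\pi\}$ splits a gap into parts $u\le v$. Since $1+u+v\le2(1+v)$ and both terms of $\psi$ are subadditive, the increments satisfy

$$\begin{gathered}(\ln(1+u)-1)_+\le\Delta H\le\ln(1+u),\qquad (\psi(u)-2)_+\le\Delta\Psi\le\psi(u),\\ \Delta\Psi\le\Delta H+(1+\Delta H)^{1/3}.\end{gathered} \tag{3}$$

### A. A lower bound for all estimators

For $S\subseteq[K]$ let

$$H_S=H(\Omega_{[K]})-H(\Omega_{[K]\setminus S}),\qquad Y_S=\tfrac12\|\mu_S\|^2+\langle\xi,\mu_S\rangle-H_S,$$

and define

$$p(\mu)=\Pr[\,Y_S>0\text{ for all nonempty }S\subseteq[K]\,]. \tag{4}$$

A lower bound must allow some uncertainty about the frequencies, since a matched filter detects a known sinusoid at bounded energy. Very little is needed.

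Given a model $\mu^0$ with gaps $u_j^0$ and a number $0<\delta\le\frac12$, its *$\delta$-perturbation* is the following random model $\mu$. Fix the index $j^*$ of a largest gap. Every other gap with $u_j^0\ge d(\mu^0)$ is replaced, independently, by a uniform variable on $[(1-\delta)u_j^0,u_j^0]$. Gap $j^*$ absorbs the change. The remaining gaps, the amplitudes and the phases are kept.

**Theorem 1:** *Let $\mu^0$ have order $K\ge1$, let $d=d(\mu^0)>0$, and let $\mu$ be its $\delta$-perturbation. Every level $\alpha$ estimator $\tilde k$, even one designed for $\mu^0$ and $\delta$, satisfies*

$$\mathbb E\Pr\nolimits_\mu[\tilde k<K]\ \ge\ 1-\mathbb E\,p(\mu)-(2^K-1)\alpha-Cd^{-1/3},$$

*where $C$ depends only on $K$ and $\delta$.*

The proof is in the Appendix. To interpret the bound, note that $Y_S+H_S$ is the log likelihood ratio of $\mu$ against the signal with $S$ deleted. Given the other components, there are roughly $e^{H_S}$ distinguishable placements of $S$. When $Y_S$ is well below zero for some $S$, the evidence for the true placement is lost among these alternatives.

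### B. A penalty on the gaps

For a model $\nu$ with frequency set $\Omega'$, let

$$J(\nu)=\tfrac12\|x-\nu\|^2+\Psi(\Omega'),$$

and let $J_k$ be the infimum of $J$ over models of order $k$. Our estimator is

$$\hat k_{\rm GAP}=\arg\min_{k\ge0}\ (J_k+b_k),\qquad b_k=\sum_{j=1}^k\Big(c_j+2\ln\frac1\alpha\Big), \tag{5}$$

with ties resolved downward. The universal constants $c_j\ge1$ are fixed in the proof below. No upper bound on the order is required.

**Theorem 2:**

*(a) For every $n$, the estimator $\hat k_{\rm GAP}$ has level $\alpha$.*

*(b) For each $K\ge1$ there is a constant $C$ such that every model of order $K$ with $d=d(\mu)\ge C\ln^2(2/\alpha)$ satisfies*
$$\Pr\nolimits_\mu[\hat k_{\rm GAP}=K]\ge p(\mu)-\alpha-Cd^{-1/3}.$$

*(c) Under the same condition, any fit $\hat\nu$ of order $K$ with $J(\hat\nu)\le J_K+1$ satisfies, for all $r>0$,*
$$\Pr\nolimits_\mu[\|\hat\nu-\mu\|\le r]\ge p(\mu)-Cd^{-1/3}-Ce^{-\sqrt r/2}.$$

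For large $d$, perturbation reduces $d$ by a factor of at most two (Lemma 4 in the Appendix). The two theorems therefore combine as follows.

**Corollary:** *In the setting of Theorem 1, if $d\ge C\ln^2(2/\alpha)$, then*

$$\mathbb E\Pr\nolimits_\mu[\tilde k=K]\le\mathbb E\Pr\nolimits_\mu[\hat k_{\rm GAP}=K]+2^K\alpha+Cd^{-1/3}.$$

Thus one estimator is nearly most powerful around all signals with large $d$ simultaneously.

### C. Reduction to partial sums of the true signal

We prove Theorem 2 by showing that no model has a much smaller value of $J$ than the best of the $2^K$ partial sums $\mu_T$. The first lemma is of a known type; see [19] for continuous time. A short proof is included in the Appendix.

**Lemma 1:** *Let $f,g\in\mathbb C^n$ each be a combination of at most $m$ exponentials $e^{i\omega t}$. Suppose that on the circle every frequency of $f$ is at distance at least $D$ from every frequency of $g$. Then $|\langle f,g\rangle|\le CD^{-1/2}\|f\|\|g\|$, where $C$ depends only on $m$.*

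This applies to real sinusoids, since reflecting one of two frequencies in $(0,\pi)$ cannot bring them closer. For large $D$ it also gives $\|f\|^2+\|g\|^2\le2\|f+g\|^2$.

**Lemma 2:** *Fix $B\ge0$ and a set $\Omega_0$ of at most $k$ frequencies. Write $X_{\Omega'}=\|P_{\Omega'\cup\Omega_0}\xi\|$. Then for $s\ge0$,*

$$\Pr\Big[\sup_{|\Omega'|\le k}\Big\{\tfrac12X_{\Omega'}^2+B\sqrt{X_{\Omega'}}-\Psi(\Omega'\cup\Omega_0)+\Psi(\Omega_0)\Big\}\ge s\Big]\le Ce^{-s/2},$$

*where $C$ depends only on $k$ and $B$.*

*Proof:* The complexified kernel of $P_\Omega$ consists of the coefficient vectors of the polynomials $F$ of degree less than $n$ that vanish at $e^{\pm i\omega}$, $\omega\in\Omega$. To move one prescribed zero from $z_1$ to $z_1'$ on the unit circle, replace $F$ by

$$F+(z_1-z_1')\frac{F}{z-z_1}.$$

Each coefficient of the quotient has modulus at most $\sqrt n\|F\|$, so the change has norm at most $n|z_1-z_1'|\|F\|$. The argument is symmetric in $z_1,z_1'$. Moving the zeros in turn, counted with multiplicity, shows that sets of equal size satisfy

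$$\|P_\Omega-P_{\tilde\Omega}\|\le2n\sum_j|\omega_j-\tilde\omega_j|. \tag{6}$$

Divide $[0,\pi]$ into intervals of length $1/n$, the last possibly shorter. A *cell* specifies the interval of each point of $\Omega'\setminus\Omega_0$. By (6), the unit vectors in the ranges of $P_{\Omega'\cup\Omega_0}$, over one cell, have covering numbers at most $(C/\epsilon)^{5k}$ for $0<\epsilon\le1$.

We use the following consequence of [20, Theorem 2.4]. If a centered, unit variance Gaussian field has covering numbers at most $(A/\epsilon)^v$ in its canonical metric for all $0<\epsilon\le1$, then its supremum exceeds $y\ge0$ with probability at most $C(A,v)(1+y)^ve^{-y^2/2}$. Hence

$$\Pr\Big[\sup_{\rm cell}X_{\Omega'}\ge y\Big]\le C(1+y)^{5k}e^{-y^2/2}. \tag{7}$$

Insert the new points in turn. Let $v_j$ be the difference in index between the interval of the $j$th point and the nearest interval containing $0$, $\pi$, a point of $\Omega_0$, or an earlier point. Put $w=\sum_j\psi(v_j)$. By (3), throughout the cell,

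$$\Psi(\Omega'\cup\Omega_0)-\Psi(\Omega_0)\ge w-4k.$$

By (7), the cell contributes probability at most $C\exp\{-w-s+C(w+s)^{1/4}\}$. At most $(4k+4)^k$ cells share a given list $(v_j)$. The lemma follows by summation, because $(w+s)^{1/4}\le s^{1/4}+\sum_j\psi(v_j)^{1/4}$ and

$$\sum_{v=0}^\infty\exp\{-\psi(v)+C\psi(v)^{1/4}\}<\infty .$$

The cube root in $\psi$ is what makes this series converge. □

**Lemma 3:** *Let $\mu$ have order $K\le k$, and set*

$$W_k=\sup_{\nu\in\mathcal M_k}\ \min_{T\subseteq[K]}\big\{J(\mu_T)+\|\nu-\mu_T\|^{1/2}-J(\nu)\big\}.$$

*Then $\Pr[W_k\ge s]\le A_ke^{-s/2}$ for $s\ge0$, where $A_k\ge1$ depends only on $k$.*

*Proof:* Fix $\nu$, with frequency set $\Omega'$. For $T\subseteq[K]$ put $r_T=\|\nu-\mu_T\|$ and $D_T=D_0(2+r_T)^4$. Choose $D_0=D_0(k)$ so that the factor $CD_T^{-1/2}$ in Lemma 1, with $m=4k$, is at most $(2+r_T)^{-2}$.

Call a nonempty $S\subseteq T$ *isolated in $T$* if $\Omega_S$ is at distance at least $D_T$ from $\Omega'\cup\Omega_{T\setminus S}$. Starting from $T_0=[K]$, remove an isolated set $S_i$ from $T_i$ for as long as one exists. Let $T$ be the final set, $g=\nu-\mu_T$, and $r=\|g\|$.

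At each step $\nu-\mu_{T_i}=(\nu-\mu_{T_{i+1}})-\mu_{S_i}$. By Lemma 1, both terms have norm at most $2r_{T_i}$. Thus $r\le2^kr_{T_i}$, and a second application gives $|\langle\mu_{S_i},g\rangle|\le2^{k+1}$. Consequently

$$|\langle\mu-\mu_T,g\rangle|\le C.$$

No subset of $T$ is isolated. The points of $\Omega_T$ can therefore be inserted into $\Omega'$ one at a time, each within distance $D_T$ of a point already present. By (3),

$$\Psi(\Omega'\cup\Omega_T)\le\Psi(\Omega')+C(1+\sqrt r).$$

With $X=\|P_{\Omega'\cup\Omega_T}\xi\|$ and $\Gamma=\Psi(\Omega'\cup\Omega_T)-\Psi(\Omega_T)$, we obtain

$$\begin{aligned}J(\mu_T)+\sqrt r-J(\nu)&=\langle\xi+\mu-\mu_T,g\rangle-\tfrac12r^2+\sqrt r+\Psi(\Omega_T)-\Psi(\Omega')\\&\le\tfrac12X^2-\tfrac12(r-X)^2+C(1+\sqrt r)-\Gamma\\&\le\tfrac12X^2+C\sqrt X+C-\Gamma.\end{aligned}$$

The last step uses $\sqrt r\le\sqrt X+\sqrt{|r-X|}$. Apply Lemma 2 to each of the $2^K$ sets $\Omega_0=\Omega_T$. □

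We also need to know that $Y_S$ is rarely close to zero. For fixed $B$, nonempty $S$, and $d=d(\mu)>0$,

$$\Pr\big[|Y_S|\le B(d^2+H_S)^{1/3}\big]\le Cd^{-1/3}. \tag{8}$$

To see this, assume that $d$ is large and put $\rho=\|\mu_S\|\ge d$. Then $Y_S\sim N(\rho^2/2-H_S,\rho^2)$. If $H_S\le\rho^2$, bounding the density gives $C\rho^{-1/3}$. Otherwise the event requires a deviation of at least $H_S/4$ from the mean. By Chebyshev's inequality, this has probability at most $16/d^2$.

*Proof of Theorem 2:* Take $c_k=2\ln(2^kA_k)$. If $\hat k_{\rm GAP}=k>K$, then $J_k+b_k\le J(\mu_T)+b_{k-1}$ for every $T$, so $W_k\ge b_k-b_{k-1}$. By Lemma 3 this has probability at most $2^{-k}\alpha$. Summing over $k$ proves (a).

For (b) and (c), the hypothesis lets us assume $b_K+1<\sqrt d/2$. For $T=[K]\setminus S$, (3) gives

$$J(\mu_T)-J(\mu)\ge Y_S-K(1+H_S)^{1/3}.$$

By (8) with $B=K+1$ and Lemma 3, with probability at least $p(\mu)-Cd^{-1/3}$ we have

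$$W_K\le\sqrt d/2,\qquad J(\mu_T)-J(\mu)>\sqrt d\quad\text{for all }T\ne[K].$$

On this event, consider any $\nu\in\mathcal M_K$ with $J(\nu)\le J(\mu)+b_K+1$. For some $T$,

$$J(\mu_T)-J(\mu)+\|\nu-\mu_T\|^{1/2}\le W_K+J(\nu)-J(\mu)<\sqrt d. \tag{9}$$

This forces $T=[K]$ and $\|\nu-\mu\|<d$, so $\nu$ has order $K$. Hence $\hat k_{\rm GAP}\ge K$, and (b) follows from (a). For $\nu=\hat\nu$, (9) gives $\|\hat\nu-\mu\|^{1/2}\le W_K+1$, and Lemma 3 yields (c). □

## IV. THEORETICAL PERFORMANCE ANALYSIS

### A. Comparison with a Fixed Penalty per Sinusoid

Let $R_k=\frac12\inf_{\nu\in\mathcal M_k}\|x-\nu\|^2$, so that $G_k=R_k-R_{k+1}$ is the likelihood ratio statistic of [1]. Let $M_n=\frac12\sup_\omega\|P_{\{\omega\}}\xi\|^2$, which is the value of $G_0$ on the noise alone.

**Proposition:** *Fix $K\ge1$ and consider models of order $K$ with $\limsup_{n\to\infty} d(\mu)^2/(2\ln n)<1$. For every $\epsilon>0$, any estimator (1), whether minimized globally or stopped at the first insignificant step, satisfies*

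$$\Pr[\hat k=K]\le\Pr[M_n\ge C_n-\epsilon]+o(1).$$

In this range, then, a correct count is essentially no more likely than a false alarm in pure noise.

*Proof:* The event $\hat k=K$ requires $G_{K-1}\ge C_n$. We show that $G_{K-1}\le M_n+o(1)$. All statements below hold with probability tending to one.

At the Fourier frequencies in $(0,\pi)$, the variables $\frac12\|P_{\{\omega\}}\xi\|^2$ are independent standard exponentials. Hence $M_n\ge(1-o(1))\ln n$, and at least $n^{1/3}$ of them exceed $\frac12\ln n$. We use Lemma 2 with $s=\ln\ln n$, for $\Omega_0=\emptyset$ and $\Omega_0=\Omega_{[K]}$.

Choose $\nu\in\mathcal M_K$ attaining $R_K$ within $1/n$. Since $R_K\le\frac12\|\xi\|^2$, Lemma 2 gives $\|\nu-\mu\|^2=O(\ln n)$. Cut the combined frequencies of $\mu$ and $\nu$ into runs wherever neighbors are at distance at least $\ln^3n$.

Suppose first that every run contains a frequency of $\mu$. Then (3) and Lemma 2 give $R_K\ge\frac12\|\xi\|^2-O(\ln\ln n)$. A fixed, nearly closest point to $\mu$ in $\mathcal M_{K-1}$ gives $R_{K-1}\le\frac12\|\xi\|^2+\frac12d(\mu)^2+o(\ln n)$. Hence $G_{K-1}<M_n$.

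Otherwise, some run $\Omega'$ contains only frequencies of $\nu$. Let $f$ be the corresponding part of $\nu$. By Lemma 1, deleting $f$ increases half the squared residual by

$$\langle\xi,f\rangle-\tfrac12\|f\|^2+o(1)\le\tfrac12\|P_{\Omega'}\xi\|^2+o(1).$$

If $|\Omega'|=1$, this is at most $M_n+o(1)$.

If $|\Omega'|\ge2$, it is at most $(1+o(1))\ln n$ by (3) and Lemma 2, and we may add one sinusoid back. The residual is now $\xi+e$ with $\|e\|^2=O(\ln n)$. At one of the $n^{1/3}$ Fourier frequencies above, $e$ has projection $o(1)$. Fitting that frequency regains at least $(\frac12-o(1))\ln n$, so again $G_{K-1}<M_n$. □

### B. Signal Detection Thresholds

Fix $K$ and let $n\to\infty$, with the frequencies in a fixed compact subinterval of $(0,\pi)$. Put $\lambda_j=na_j^2/4\sim\frac12\|\mu_{\{j\}}\|^2$, and assume that $\lambda_j\to\infty$ and $\lambda_j=O(\ln n)$. Since $d(\mu)\le\min_j\|\mu_{\{j\}}\|$, the Proposition shows that (1) needs

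$$\min_j\lambda_j\ge(1-o(1))\ln n. \tag{10}$$

In the following examples $d(\mu)\to\infty$ by Lemma 4, and the formulas for $p$ hold uniformly over the perturbed models. Both theorems therefore apply.

*Fixed distinct frequencies.* Here $H_S=|S|\ln n+O(1)$ and $Y_S=\sum_{j\in S}Y_{\{j\}}+O(1)$, with asymptotically independent terms. Thus

$$p(\mu)=\prod_{j=1}^K\Phi\big(\sqrt{2\lambda_j}-\sqrt{2\ln n}\big)+o(1).$$

At small false alarm rates, no estimator improves the leading term of the threshold $a^2\approx4\ln n/n$ found in [1].

*Adjacent bins.* Let $\omega_{j+1}=\omega_j+2\pi/n$. Then $H_{[K]}=\ln n+O(1)$, while $H_S=O(1)$ for every proper subset. Therefore

$$p(\mu)=\Phi\Big(\sqrt{2\textstyle\sum_j\lambda_j}-\sqrt{2\ln n}\Big)+o(1).$$

Only the *total* energy must reach $\ln n$. For fixed amplitude ratios, the gain in SNR over (10) is asymptotically at least

$$\frac{\sum_j\lambda_j}{\min_j\lambda_j}\ge K.$$

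The two main settings of [1, Sec. V] have power ratios $1:1$ and $1:0.316:1$. The corresponding gains are at least 3 dB and 8.6 dB. Next to a strong component, a weak one needs only $\lambda_j\to\infty$, so the gain can be unbounded.

*Intermediate spacing.* Let $K=2$, $u_1=n^\gamma$ with $0<\gamma<1$, and $\lambda_j=r_j\ln n$. Then $p(\mu)\to1$ if

$$r_1>\gamma,\qquad r_2>\gamma,\qquad r_1+r_2>1+\gamma,$$

and $p(\mu)\to0$ if any of these inequalities is strictly reversed. Criterion (1) requires $r_1,r_2\ge1$ for every $\gamma$.

*Remark:* It is argued in [1] that components below the threshold (2) should be rejected because their estimates break down. The gap penalty avoids this breakdown. Whenever $p(\mu)\to1$ and $d(\mu)\to\infty$, Theorem 2(c) gives $\|\hat\nu-\mu\|=O_P(1)$, even if every component is individually below that threshold.

## V. SUMMARY AND DISCUSSION

Up to the error terms of Theorems 1 and 2, the best probability of counting correctly is the orthant probability (4). A charge of $\ln n$ per sinusoid is necessary for fixed distinct frequencies. For clustered frequencies it can be shared, and the penalty (5) does so automatically at every scale.

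The analysis assumes white Gaussian noise of known variance. The constants have not been optimized, and we report no simulations, so the decibel gains are asymptotic statements. Our bounds resolve an energy threshold of order $\ln n$ to within $o(\sqrt{\ln n})$. They do not decide whether the last two terms of (2) are optimal. Finite sample calibration of $b_k$, and the case of growing $K$, are left open.

## APPENDIX

### A. Geometric Lemmas

*Proof of Lemma 1:* We may assume that $D$, and hence $n\ge D/\pi$, is large. Write $f_t=\sum_{l=1}^m\beta_lz_l^t$ for all integers $t$, and let $U$ be the unit shift. For every $N\ge1$, the operator $\prod_l(U^N-z_l^N)$ annihilates $f$, and its extreme coefficients have modulus one. Hence, for either sign,

$$|f_t|^2\le4^m\sum_{j=1}^m|f_{t\pm jN}|^2.$$

Choose the sign pointing to the farther end of the record and average over $1\le N\le(n-1)/(2m)$. This gives $|f_t|^2\le C\|f\|^2/n$ for $1\le t\le n$.

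Now take $N=\lceil4\pi n/D\rceil$ and

$$Q(z)=\prod_l\Big(1-\frac1N\sum_{s=0}^{N-1}(z/z_l)^s\Big).$$

Then $Q(U)f=0$, and the coefficients of $Q$ have absolute sum at most $2^m$. Apply $Q(U)$ to $f$ set to zero outside the record. The output has at most $2mN$ nonzero entries, so its squared norm is at most $C\|f\|^2/D$.

At distance at least $D/2$ from all frequencies of $f$, each average in $Q$ has modulus at most $\frac12$, so $|Q|\ge2^{-m}$. By Parseval's identity, the Fourier transform of the truncated $f$ has energy at most $C\|f\|^2/D$ on that set. The same holds for $g$. The two sets cover the circle, and the Cauchy–Schwarz inequality completes the proof. □

**Lemma 4:** *(a) If $d=d(\mu^0)$ exceeds a constant depending on $K$, every $\delta$-perturbation $\mu$ satisfies $d(\mu)\ge d/2$. (b) If $n\ge8K$ and all gaps of a model $\mu$ are at least $1$, then $d(\mu)\ge c\sqrt n\min_ja_j$, where $c$ depends only on $K$.*

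*Proof:* (a) Let $\nu\in\mathcal M_{K-1}$. Cut the combined frequencies of $\mu$ and $\nu$ into runs wherever neighbors are at distance at least $d/(10K)$. Each run has diameter below $d/5$, and some run contains more frequencies of $\mu$ than of $\nu$. Let $f$ be the part of $\mu-\nu$ in that run. By Lemma 1, $\|f\|\le\sqrt2\|\mu-\nu\|$.

Altered gaps have length at least $d/2$, so the frequencies of $\mu$ in this run were all displaced by the same amount. Undo this displacement on all frequencies of $f$, obtaining $f^0$.

If the displacement is nonzero, there is an altered gap on each side of these frequencies of $\mu$. The run then stays at distance at least $d/4$ from $0$ and $\pi$. Write $f=\operatorname{Re}F$, where $F$ has positive frequencies. Displacement preserves $\|F\|$, and Lemma 1 applied to $F,\bar F$ gives $\|f\|^2=\frac12\|F\|^2(1+O(d^{-1/2}))$. The same holds for $f^0$. So in either case $\|f^0\|\le\sqrt2\|f\|$.

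Since $\mu^0-f^0\in\mathcal M_{K-1}$, we conclude that $d\le\|f^0\|\le2\|\mu-\nu\|$.

(b) For $\nu\in\mathcal M_{K-1}$, some $\omega_j$ is at distance at least $\frac12$ from every other frequency of $\mu-\nu$, including the negative ones. For each of these fewer than $4K$ other exponentials $z_l^t$, choose an integer $1\le N_l\le n/(8K)$ with $|e^{i\omega_jN_l}-z_l^{N_l}|\ge c$. The filter $\prod_l(U^{N_l}-z_l^{N_l})$ has total lag below $n/2$ and coefficients of absolute sum at most $2^{4K}$. Applied to $\mu-\nu$, it produces from the record at least $n/2$ outputs of modulus at least $ca_j$. □

### B. Proof of Theorem 1

We first show that when the event in (4) fails, some set $S$ falls short of its cost by a margin, as do all its nonempty subsets. We then show that the likelihood ratio for the presence of $S$, truncated to this event, has a high moment norm at most slightly above one.

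Assume that $d$ is large, since otherwise the claim is trivial. Probabilities include the random perturbation, and *nominal* quantities are those of $\mu^0$. Put $h(T)=H(\Omega_T^0)$. Each gap changes by a factor of at most $K+1$, so $|H(\Omega_T)-h(T)|\le C$.

*Step 1: Truncation.* For $T\ne[K]$, put $S=[K]\setminus T$ and $L=d^2+h([K])-h(T)$. For $R\subseteq S$ let

$$\ell_R=\langle x-\mu_T,\mu_R\rangle-\tfrac12\|\mu_R\|^2.$$

Let $\mathcal A_T$ be the event that $\|\mu_S\|^2\le4L$ and

$$\ell_R\le h(T\cup R)-h(T)-L^{1/3}\quad\text{for all nonempty }R\subseteq S. \tag{11}$$

Suppose the event in (4) fails, and take a minimal nonempty $S$ with $Y_S\le0$. For nonempty $R\subseteq S$ we have $Y_{S\setminus R}\ge0$, so

$$\ell_R-H(\Omega_{T\cup R})+H(\Omega_T)=Y_S-Y_{S\setminus R}\le Y_S.$$

By (8) and Lemma 4(a), outside an event of probability $Cd^{-1/3}$, every nonempty $S$ with $Y_S\le0$ has $Y_S\le-L^{1/3}-C$. This gives (11).

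If $\|\mu_S\|^2>4L$, then given $\mu$, the mean of $Y_S$ is at least $\|\mu_S\|^2/4$. In that case $Y_S\le0$ has probability at most $4/d^2$. Therefore

$$\Pr[\tilde k\ge K]\le\mathbb E\,p(\mu)+\sum_{T\ne[K]}\Pr[\tilde k\ge K,\ \mathcal A_T]+Cd^{-1/3}. \tag{12}$$

It suffices to bound each summand by $\alpha+CL^{-1/4}$.

*Step 2: The remaining uncertainty.* Fix $T$, and put $D=L^3$ and $q=\lceil L^{1/4}\rceil$. Call a gap *long* if its nominal length is at least $D$, and *short* otherwise. Every long gap other than $j^*$ is perturbed. Let $\mathcal F$ be generated by $\Omega_T$ and the short gaps.

We claim that, outside an $\mathcal F$-measurable event of probability $K/L$, every set $I\subset\mathbb R$ of measure $O(qD)$ and every $R\subseteq S$ satisfy

$$\Pr[n\omega_j\in I\text{ for all }j\in R\mid\mathcal F]\le C(qDL)^K e^{h(T)-h(T\cup R)}. \tag{13}$$

The points of $\Omega_T$ cut $[0,\pi]$ into segments. Mark a nominally largest gap in each segment, taking $j^*$ in its own. Conditioning on $\Omega_T$ fixes the lengths of the segments that do not contain $j^*$, and these segments are independent.

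Consider such a segment with a long gap, of nominal length $v$. Given the short gaps, its length $V$ has a density $f$ supported on an interval of length at most $v$. Thus $f(V)\ge1/(Lv)$, except with probability at most $1/L$. The marked gap has density at most $(K+1)/(\delta v)$. By Bayes' formula, conditioning on $V$ then multiplies the joint density of the segment's other long gaps by at most $(K+1)L/\delta$.

At the price of a factor $CL^K$, we may therefore treat all unmarked long gaps as independent uniform variables.

Each frequency in $S$ is reached from one end of its segment through unmarked gaps. Expose the points of $R$ in order, moving from the segment ends toward the marked gap. Let $v_j$ be the nominal distance of point $j$ from the preceding exposed point on its side, or from the segment end if there is none. These stretches are disjoint.

If $v_j\ge(K+1)D$, the stretch contains a long gap of nominal length at least $v_j/(K+1)$. Given the earlier points, the probability that $n\omega_j\in I$ is then at most $CqD/(1+v_j)$. For smaller $v_j$ this bound is trivial. Inserting the points in the same order, (3) gives

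$$h(T\cup R)-h(T)\le\sum_{j\in R}\ln(1+v_j).$$

Multiplying the probabilities proves (13).

*Step 3: Moments.* Condition on $\mathcal F$, outside the exceptional event. This fixes $\mu_T$. Let $\mathbb E_T$ denote expectation under $x\sim N(\mu_T,I)$, and define

$$\Lambda(x)=\mathbb E\big[e^{\ell_S}\mathbf 1_{\mathcal A_T}\mid\mathcal F\big],$$

where the average is over the perturbation with $x$ fixed. Changing measure and applying Hölder's inequality gives

$$\Pr[\tilde k\ge K,\ \mathcal A_T\mid\mathcal F]=\mathbb E_T\big[\mathbf 1\{\tilde k\ge K\}\Lambda\big]\le\alpha^{1-1/q}(\mathbb E_T\Lambda^q)^{1/q}. \tag{14}$$

Expand $\Lambda^q$ using conditionally independent copies $\mu^1,\dots,\mu^q$. Partition $S$ into *blocks*, two indices sharing a block when no long gap lies between them. Blocks have diameter at most $(K+1)D$ and mutual distance at least $D/2$.

Let $R_i$ be the union of the blocks that, in copy $i$, come within distance $D$ of a frequency of $\mu_S^1,\dots,\mu_S^{i-1}$. Put $g_i=\mu^i_{S\setminus R_i}$.

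Only copies with $\|\mu_S^i\|^2\le4L$ contribute. For these, Lemma 1 gives $\|g_i\|^2,\|\mu_{R_i}^i\|^2\le8L$, and then

$$|\langle g_i,\mu_{R_i}^i\rangle|\le CL^{-1/2},\qquad|\langle g_i,g_j\rangle|\le CL^{-1/2}\quad(i\ne j).$$

Set $w(\emptyset)=1$, and $w(R)=\exp\{h(T\cup R)-h(T)-L^{1/3}\}$ otherwise. Since $\ell_S=\ell_R+\ell_{S\setminus R}-\langle\mu_R,\mu_{S\setminus R}\rangle$, (11) bounds the factor $e^{\ell_S}\mathbf 1_{\mathcal A_T}$ of copy $i$ by

$$w(R_i)\exp\big\{\langle x-\mu_T,g_i\rangle-\tfrac12\|g_i\|^2+CL^{-1/2}\big\}.$$

Integrating the product over $x$ produces the factor $\exp\sum_{i<j}\langle g_i,g_j\rangle$. Hence

$$\mathbb E_T\Lambda^q\le e^{Cq^2/\sqrt L}\ \mathbb E\Big[\prod_{i=1}^qw(R_i)\ \Big|\ \mathcal F\Big].$$

Given the earlier copies, the event $R_i=R$ places $n\omega_j^i$, for every $j\in R$, in a fixed set of measure $O(qD)$. By (13),

$$\mathbb E[w(R_i)\mid\mathcal F,\mu^1,\dots,\mu^{i-1}]\le1+C(qDL)^Ke^{-L^{1/3}}\le1+C/L.$$

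It follows that $(\mathbb E_T\Lambda^q)^{1/q}\le1+CL^{-1/4}$. Also $\alpha^{1-1/q}\le\alpha+1/q$, by the weighted arithmetic–geometric mean inequality. So (14), together with the exceptional probability $K/L$, bounds each summand in (12) by $\alpha+CL^{-1/4}$. Since $L\ge d^2$, the theorem follows. □
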